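# A SHORT PROOF OF STRONG CONVERGENCE OF A VISCOSITY ALGORITHM FOR QUASIMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*We give a short, self-contained proof of Thong's strong convergence theorem for an inertial viscosity subgradient extragradient algorithm in a real Hilbert space. As in the original theorem, the operator is quasimonotone and Lipschitz continuous on the whole space, it is sequentially weakly continuous and has no zero on the feasible set, and the dual problem has a solution. Weak limits are identified by one fixed shift of the test point. Strong convergence then follows from one inequality between unsquared distances, with no preliminary boundedness proof and no auxiliary lemma on real sequences.*

**Keywords:** Variational inequality, quasimonotone mapping, subgradient extragradient method, viscosity method, strong convergence.

**MSC2020:** 47H09, 47J20, 47J25.

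## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F:H\to H$ is a mapping. The solution sets of the variational inequality and of its dual are
$$S=\{x^*\in C:\ \langle Fx^*,x-x^*\rangle\ge0\ \ \forall x\in C\},$$
$$S_D=\{x^*\in C:\ \langle Fx,x-x^*\rangle\ge0\ \ \forall x\in C\}.$$
We work under the four conditions of [17].

**Condition 1.1.** $S_D\neq\emptyset$.

**Condition 1.2.** *$F$ is $L$-Lipschitz continuous on $H$ for some $L>0$.*

**Condition 1.3.** *If $\{x_n\}\subset C$ converges weakly to $x$, then $\{Fx_n\}$ converges weakly to $Fx$.*

**Condition 1.4.** *$F$ is quasimonotone on $H$: for $x,y\in H$, the inequality $\langle Fx,y-x\rangle>0$ implies $\langle Fy,y-x\rangle\ge0$.*

Korpelevich's extragradient method [9] projects twice onto $C$ at each step. Censor, Gibali and Reich [3] replaced the second of these projections by a projection onto a half-space. Dong, Jiang and Gibali [4] combined this device with the step length of projection and contraction methods [2, 8]. Thong [17] added inertia, an adaptive stepsize and Moudafi's viscosity step [12]. He proved that the resulting algorithm converges strongly when Conditions 1.1–1.4 hold and $F$ has no zero in $C$.

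The proof in [17] has six claims and imports three lemmas. Two of them concern real sequences and are due to Tan and Xu [16] and to Saejung and Yotkaew [15]. The third, quoted from [5], says that a weak limit of approximate solutions lies in $S_D$ or is a zero of $F$. A lemma of this kind was proved by Liu and Yang [10], and its counterpart for exact solutions goes back to Hadjisavvas and Schaible [7].

Recent proofs of the weak limit lemma appear in [13, Lemma 4.3] and within the proof of [18, Theorem 4.1]. They distinguish cases according to the behaviour of both $\|Fv_n\|$ and $\langle Fv_n,x-v_n\rangle$, where $v_n$ are the approximate solutions. They then move the test point $x$ by a vanishing multiple of $Fv_n/\|Fv_n\|^2$ and estimate the resulting error. (Those two papers need only weak lower semicontinuity of $\|F\|$ in place of Condition 1.3.) For the viscosity step, general theorems on strongly quasinonexpansive sequences are available [1, 14], but citing one would only move that part of the work elsewhere.

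We prove Thong's theorem from basic Hilbert space facts alone. The argument is simpler in two main places.

1. **Weak limits.** We move the test point by the fixed vector $tFz^*$, where $z^*$ is the weak limit. Quasimonotonicity then applies at once. The subcases, the auxiliary null sequence and the error estimate all disappear.

2. **The viscosity step.** We show that, from some index on, each iteration either lands in a prescribed ball around the solution or reduces the distance to it by a fixed multiple of the viscosity parameter. At indices where this fails, one inequality gives boundedness, the hypothesis of the weak limit lemma, and the final contradiction. This replaces Claims 3–6 of [17] and the lemma from [15].

The other ingredients are known, and we reprove them briefly. Lemma 3.1 below is essentially [17, Lemma 3.1]. Lemma 3.2 is the usual projection and contraction estimate [2, 4, 8], and it takes the place of Claims 1 and 2 of [17]. The idea of perturbing the test point is already in the works cited above. Examining the indices at which the distance fails to decrease is the idea behind [11, 15]. Driving the iterates into a neighbourhood and keeping them there is familiar from methods with diminishing steps; compare [19].

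Section 2 lists the facts we use, Section 3 contains the algorithm and the proof, and Section 4 concludes.

## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. Bounded sequences in $H$ have weakly convergent subsequences, weakly convergent sequences are bounded, and closed convex sets are weakly closed. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive and satisfies (see [6])
$$\langle x-P_Kx,\ y-P_Kx\rangle\le0\qquad\forall x\in H,\ y\in K. \tag{1}$$

The set $S_D$ is closed and convex, since it is cut out of $C$ by continuous affine inequalities. If $F$ is continuous, then $S_D\subset S$: given $x^*\in S_D$ and $x\in C$, test the dual inequality at $x^*+t(x-x^*)$, divide by $t$, and let $t\downarrow0$.

If $S_D\ne\emptyset$ and $f:H\to H$ is a contraction, then the contraction $P_{S_D}\circ f$ has a unique fixed point $p$. By (1),
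$$\langle f(p)-p,\ x-p\rangle\le0\qquad\forall x\in S_D. \tag{2}$$

## 3. Main results

The algorithm of [17] is as follows.

**Algorithm 3.1.**

**Initialization.** Let $f:H\to H$ be a contraction with constant $\kappa\in[0,1)$. Take $s_0,s_1\in H$, $\alpha,\tau_1>0$, $\mu\in(0,1)$ and $\gamma\in(0,2)$. Take sequences $\theta_n\ge0$, $\beta_n\in(0,1)$ and $\epsilon_n>0$ with
$$\sum_{n=1}^\infty\theta_n<\infty,\qquad \beta_n\to0,\qquad\sum_{n=1}^\infty\beta_n=\infty,\qquad\frac{\epsilon_n}{\beta_n}\to0.$$

**Step 1.** Let $\alpha_n=\min\{\alpha,\ \epsilon_n/\|s_n-s_{n-1}\|\}$, or $\alpha_n=\alpha$ if $s_n=s_{n-1}$. Put
$$w_n=s_n+\alpha_n(s_n-s_{n-1}),\qquad v_n=P_C(w_n-\tau_nFw_n).$$

**Step 2.** Put
$$T_n=\{x\in H:\ \langle w_n-\tau_nFw_n-v_n,\ x-v_n\rangle\le0\},$$
$$\Delta_n=w_n-v_n-\tau_n(Fw_n-Fv_n).$$
Let $\eta_n=\langle w_n-v_n,\Delta_n\rangle/\|\Delta_n\|^2$, or $\eta_n=0$ if $\Delta_n=0$. Put
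$$z_n=P_{T_n}(w_n-\gamma\tau_n\eta_nFv_n).$$

**Step 3.** Put $s_{n+1}=(1-\beta_n)z_n+\beta_nf(z_n)$ and
$$\tau_{n+1}=\begin{cases}\min\left\{\dfrac{\mu\|w_n-v_n\|}{\|Fw_n-Fv_n\|},\ (1+\theta_n)\tau_n\right\}&\text{if }Fw_n\ne Fv_n,\\[2mm](1+\theta_n)\tau_n&\text{otherwise.}\end{cases}$$

**Remark 3.1.** The ranges of $\mu$ and $\gamma$ are not listed in the initialization in [17], but they are the ones its proof uses. The coefficient of $f(z_n)$ is misprinted there as $\beta$. We omit the stopping test, because the theorem concerns infinite sequences and every nonterminating run of the original algorithm is a run of Algorithm 3.1.

We record two consequences of the definitions. First, $\|w_n-s_n\|\le\epsilon_n$. Second, $C\subset T_n$ by (1), and the inequality defining $T_n$ can be rewritten as
$$\langle\Delta_n,x-v_n\rangle\le\tau_n\langle Fv_n,x-v_n\rangle\qquad\forall x\in T_n. \tag{3}$$

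**Lemma 3.1.** *Assume Condition 1.2. Then $\inf_n\tau_n>0$, and there are $\nu\in(0,1)$ and $n_0$ such that*
$$\tau_n\|Fw_n-Fv_n\|\le\nu\|w_n-v_n\|\qquad\forall n\ge n_0. \tag{4}$$

*Proof.* Since $\tau_{n+1}\ge\min\{\mu/L,\tau_n\}$, we have $\tau_n\ge\min\{\mu/L,\tau_1\}$ for all $n$. Since $\ln\tau_{n+1}\le\ln\tau_n+\theta_n$, the sequence $\ln\tau_n+\sum_{k\ge n}\theta_k$ is nonincreasing. It is also bounded below, so $\ln\tau_n$ converges and $\tau_n/\tau_{n+1}\to1$. By Step 3, $\tau_{n+1}\|Fw_n-Fv_n\|\le\mu\|w_n-v_n\|$. Hence any $\nu\in(\mu,1)$ will do. □

**Lemma 3.2.** *Assume Condition 1.2, let $p\in S_D$, and put $d_n=\eta_n\Delta_n$. For $n\ge n_0$,*
$$(1-\nu)\|w_n-v_n\|\le\|\Delta_n\|\le2\|d_n\|, \tag{5}$$
$$\|w_n-p\|^2-\|z_n-p\|^2\ge\|w_n-z_n-\gamma d_n\|^2+\gamma(2-\gamma)\|d_n\|^2. \tag{6}$$

*Proof.* We drop the index $n$. Inequality (4) says that $\|(w-v)-\Delta\|\le\nu\|w-v\|$, which gives the first half of (5). Squaring it and using $\nu<1$ gives $\|\Delta\|^2\le2\langle w-v,\Delta\rangle$. Thus $\eta\ge1/2$ unless $\Delta=0$, and the second half of (5) follows. In either case $\eta\ge0$ and $\langle d,w-v\rangle=\|d\|^2$.

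Now use, in turn, (1) with $p\in T$, the inequality $\langle Fv,v-p\rangle\ge0$, and (3) with $x=z$:
$$\begin{aligned}\langle w-z,z-p\rangle&\ge\gamma\eta\tau\langle Fv,z-p\rangle\ge\gamma\eta\tau\langle Fv,z-v\rangle\\&\ge\gamma\langle d,z-v\rangle=\gamma\|d\|^2-\gamma\langle d,w-z\rangle.\end{aligned}$$
Inserting this into $\|w-p\|^2-\|z-p\|^2=\|w-z\|^2+2\langle w-z,z-p\rangle$ and completing the square gives (6). □

The next lemma is the only place where quasimonotonicity is used.

**Lemma 3.3.** *Assume Conditions 1.1–1.4 and let $p\in S_D$. Suppose that, along an infinite set $J$ of indices,*
$$z_n\rightharpoonup z^*\qquad\text{and}\qquad\|w_n-p\|-\|z_n-p\|\to0.$$
*Then $z^*\in C$. If $Fz^*\neq0$, then $z^*\in S_D$.*

*Proof.* All limits in $n$ are taken along $J$. Since $\{z_n\}_{n\in J}$ is bounded, the left side of (6) tends to $0$. Hence $d_n\to0$ and $w_n-z_n\to0$. By (5), also $\Delta_n\to0$ and $w_n-v_n\to0$. Therefore $v_n\rightharpoonup z^*$, so $z^*\in C$ and $Fv_n\rightharpoonup Fz^*$.

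Let $Fz^*\ne0$. Fix $x\in C$ and $t>0$, and put $y=x+tFz^*$. By (3) and $\inf_n\tau_n>0$,
$$\langle Fv_n,y-v_n\rangle\ \ge\ \frac{\langle\Delta_n,x-v_n\rangle}{\tau_n}+t\langle Fv_n,Fz^*\rangle\ \longrightarrow\ t\|Fz^*\|^2>0.$$
Quasimonotonicity gives $\langle Fy,y-v_n\rangle\ge0$ for large $n\in J$, and so $\langle Fy,y-z^*\rangle\ge0$. Letting $t\downarrow0$ and using the continuity of $F$, we obtain $\langle Fx,x-z^*\rangle\ge0$. Thus $z^*\in S_D$. □

**Theorem 3.1** ([17, Theorem 3.1]). *Assume Conditions 1.1–1.4, and suppose that $Fx\ne0$ for all $x\in C$. Then the sequence $\{s_n\}$ of Algorithm 3.1 converges strongly to the unique point $p\in S_D\subset S$ with $p=P_{S_D}f(p)$.*

*Proof.* Put $a_n=\|s_n-p\|$ and $u=f(p)-p$. Fix $\rho>0$ and let $\delta=(1-\kappa)\rho/2$.

**Claim.** For all sufficiently large $n$,
$$a_{n+1}\le\max\{\rho,\ a_n-\delta\beta_n\}. \tag{7}$$

Suppose that (7) fails on an infinite set $J$ of indices $n\ge n_0$. For $n\in J$ we have $a_{n+1}>\rho$, so the unit vector $e_n=(s_{n+1}-p)/a_{n+1}$ is defined. Take its inner product with
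$$s_{n+1}-p=(1-\beta_n)(z_n-p)+\beta_n\big(f(z_n)-f(p)\big)+\beta_nu$$
to obtain
$$a_{n+1}\le\big(1-(1-\kappa)\beta_n\big)\|z_n-p\|+\beta_n\langle u,e_n\rangle.$$
The failure of (7) also gives $a_{n+1}>a_n-\delta\beta_n\ge\|w_n-p\|-\epsilon_n-\delta\beta_n$. Comparing the two bounds and dividing by $\beta_n$, we get
$$\frac{\|w_n-p\|-\|z_n-p\|}{\beta_n}+(1-\kappa)\|z_n-p\|\ \le\ \langle u,e_n\rangle+\delta+\frac{\epsilon_n}{\beta_n}\qquad\forall n\in J. \tag{8}$$

The right side of (8) is bounded, and both terms on the left are nonnegative, the first by (6). So, along $J$, the sequence $\{z_n\}$ is bounded and $\|w_n-p\|-\|z_n-p\|=O(\beta_n)\to0$. Passing to an infinite subset of $J$, we may assume that $z_n\rightharpoonup z^*$. Since $F$ has no zero in $C$, Lemma 3.3 gives $z^*\in S_D$.

Along $J$ we also have $s_{n+1}-z_n=\beta_n(f(z_n)-z_n)\to0$. Hence $\langle u,s_{n+1}-p\rangle\to\langle u,z^*-p\rangle$, and this limit is at most $0$ by (2). Because $a_{n+1}>\rho$, it follows that
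$$\liminf_{n\in J}\|z_n-p\|\ge\rho\qquad\text{and}\qquad\limsup_{n\in J}\langle u,e_n\rangle\le0.$$
Now (8) yields $2\delta=(1-\kappa)\rho\le\delta$, a contradiction. This proves the Claim.

Let (7) hold for all $n\ge N$. If $a_{n+1}>\rho$ for all $n\ge N$, then $a_{n+1}\le a_N-\delta\sum_{k=N}^n\beta_k\to-\infty$, which is impossible. So $a_m\le\rho$ for some $m>N$, and (7) then gives $a_n\le\rho$ for all $n\ge m$. Since $\rho>0$ was arbitrary, $s_n\to p$. □

**Remark 3.2.** The assumption that $F$ has no zero in $C$ is used only to pass from Lemma 3.3 to $z^*\in S_D$. The same proof therefore works under Conditions 1.1–1.4 whenever every zero of $F$ in $C$ belongs to $S_D$.

## 4. Conclusions

We have reproved the strong convergence theorem of [17] under its original assumptions: Conditions 1.1–1.4 and the absence of zeros of $F$ in $C$. Beyond the standard stepsize and descent estimates, the proof needs only the shift $x\mapsto x+tFz^*$ and inequality (8). Boundedness of the whole sequence is a consequence of the theorem and does not have to be established first.

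## REFERENCES

[1] *K. Aoyama and F. Kohsaka*, Viscosity approximation process for a sequence of quasinonexpansive mappings, Fixed Point Theory Appl., **2014**(2014), Article 17.

[2] *X. Cai, G. Gu and B. He*, On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators, Comput. Optim. Appl., **57**(2014), 339-363.

[3] *Y. Censor, A. Gibali and S. Reich*, The subgradient extragradient method for solving variational inequalities in Hilbert space, J. Optim. Theory Appl., **148**(2011), 318-335.

[4] *Q. L. Dong, D. Jiang and A. Gibali*, A modified subgradient extragradient method for solving the variational inequality problem, Numer. Algorithms, **79**(2018), 927-940.

[5] *V. T. Dung, P. K. Anh and D. V. Thong*, Convergence of two-step inertial Tseng's extragradient methods for quasimonotone variational inequality problems, Commun. Nonlinear Sci. Numer. Simul., **136**(2024), 108110.

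[6] *K. Goebel and S. Reich*, Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings, Marcel Dekker, New York, 1984.

[7] *N. Hadjisavvas and S. Schaible*, Quasimonotone variational inequalities in Banach spaces, J. Optim. Theory Appl., **90**(1996), 95-111.

[8] *B. S. He*, A class of projection and contraction methods for monotone variational inequalities, Appl. Math. Optim., **35**(1997), 69-76.

[9] *G. M. Korpelevich*, The extragradient method for finding saddle points and other problems, Ekonomika i Mat. Metody, **12**(1976), 747-756.

[10] *H. Liu and J. Yang*, Weak convergence of iterative methods for solving quasimonotone variational inequalities, Comput. Optim. Appl., **77**(2020), 491-508.

[11] *P.-E. Maingé*, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal., **16**(2008), 899-912.

[12] *A. Moudafi*, Viscosity approximation methods for fixed point problems, J. Math. Anal. Appl., **241**(2000), 46-55.

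[13] *J.-W. Peng, J.-J. Luo and A. Adamu*, A two-step inertial method with a new step-size rule for variational inequalities in Hilbert spaces, arXiv:2601.10370, 2026.

[14] *S. Saejung and K. Wongchan*, Strong convergence for a strongly quasi-nonexpansive sequence in Hilbert spaces, Abstr. Appl. Anal., **2013**(2013), Article 174302.

[15] *S. Saejung and P. Yotkaew*, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal., **75**(2012), 742-750.

[16] *K. K. Tan and H. K. Xu*, Approximating fixed points of nonexpansive mappings by the Ishikawa iteration process, J. Math. Anal. Appl., **178**(1993), 301-308.

[17] *D. V. Thong*, New viscosity algorithm with strong convergence for quasimonotone variational inequalities, U.P.B. Sci. Bull., Series A, **87**(2025), Iss. 1.

[18] *M. Wang, H. Liu and J. Yang*, A reconsideration of quasimonotone variational inequality problems, arXiv:2506.09389, 2025.

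[19] *I. Yamada and N. Ogura*, Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings, Numer. Funct. Anal. Optim., **25**(2004), 619-655.
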